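# From $C^2$ Bumps to $C^2$ Norms in Separable Banach Spaces without $c_0$

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a separable real Banach space which contains no copy of $c_0$ and carries a $C^2$ bump function has an equivalent $C^2$ norm. This norm may be taken uniformly convex, uniformly smooth, and arbitrarily close to the given one. The theorem identifies the separable uniformly convex spaces whose semi-inner-product can be made continuously differentiable off the origin by a change of norm. In the new norm, the maximum-margin classifier is an ordinary Support Vector Machine for a positive kernel which osculates the norm at the solution. The result applies to every separable space generated by a moment function that is positive and satisfies Hölder's inequality up to a constant.

## 1 Introduction

The Support Vector Machine owes its kernels to one algebraic fact: the square of a Hilbert norm is a quadratic form. Der and Lee [6] showed how much of the theory survives without it. In a uniformly convex and uniformly smooth Banach space, the first derivative of the squared norm supplies a semi-inner-product (s.i.p.), and this suffices for a representer theorem and a convex dual program. Reproducing kernel Banach spaces were later built on the same foundation [17]. What is lost is bilinearity, and with it the expansion of the classifier over the training points. Der and Lee recovered a kernel trick in $L^p$ for even $p$, through multilinear *moment functions*, and asked how such functions are characterized and which spaces they generate.

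One more derivative brings bilinearity back. If the squared norm is twice continuously differentiable, its Hessian at each non-zero point is a positive kernel, and the geometry of that kernel agrees with the Banach geometry to second order. Which spaces can be given such a norm?

A necessary condition is the existence of a $C^2$ *bump*, that is, a non-zero $C^2$ function of bounded support. Whether a smooth bump yields an equally smooth norm is a classical question in Banach space theory; see [3, 8, 11] for background. At first order the answer is yes for separable spaces [8], and no in general [13]. At second order, the closest result known to us is that of Fabian, Whitfield and Zizler [10]. They showed that a separable space without $c_0$, having a bump with locally Lipschitz derivative, has a twice *Gâteaux* differentiable norm whose derivative is Lipschitz on the sphere. That conclusion is strictly weaker than the existence of a $C^2$ norm. The approximation theorems of Deville, Fonf and Hájek [7] and of Hájek and Talponen [12] produce many $C^2$ norms, but in these spaces they need one to start from.

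This paper answers the second-order question affirmatively for separable spaces without $c_0$. These include all separable spaces in the setting of [6]. As far as we know, the conclusion is new even when the bump comes from a polynomial.

The difficulty is convexity. In Hilbert space, a small negative error in a Hessian is repaired by adding a small multiple of the squared norm. In a space not isomorphic to Hilbert space, no bounded quadratic form can make this repair. We therefore use only operations that preserve convexity exactly. They combine into a step which halves a bound on the discontinuity of the Hessian, while moving the Hessian by a proportional amount. Iterating the step gives a $C^2$ limit.

Section 2 collects the background and two smoothing operations. Section 3 builds a convex profile from the bump, uses it to carry out the step locally, glues the local pieces, and passes to the limit. The last two subsections return to classifiers and moment functions.

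## 2 Second-Order Smoothness

All spaces are real, and derivatives are Fréchet derivatives. A norm is called $C^2$ if it is $C^2$ away from the origin. We write $B(x,\rho)$ for an open ball.

For a bounded quadratic form $q$, let $q(h,k)$ denote its symmetric bilinear form, and put $\|q\|=\sup_{\|h\|\le1}|q(h)|$. A *positive form* is a bounded quadratic form $Q\ge0$. It has *finite rank* if it is a finite sum of squares of continuous linear functionals. The letter $R$ always denotes such a form.

**Theorem 1.** *Let $X$ be a Banach space with a $C^2$ bump and no subspace isomorphic to $c_0$.*

i) [10], [8, Ch. V] *$X$ has an equivalent norm whose derivative is Lipschitz on the unit sphere. In particular, $X$ is reflexive, has type 2, and has an equivalent uniformly convex norm.*

ii) [14, 15] *There is a constant $c_X$ such that every bounded quadratic form $q$ satisfies $|q|\le Q$ for some positive form with $\|Q\|\le c_X\|q\|$.*

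iii) [16] *Let $\psi:X\to(-\infty,\infty]$ be lower semicontinuous, bounded below, and finite exactly on a non-empty bounded set. Then for some $\xi\in X^*$, the function $\psi+\xi$ has a minimizer to which every minimizing sequence converges.*

Part (ii) is Kwapień's factorization through Hilbert space, applied to an operator from $X$, of type 2, to $X^*$, of cotype 2.

**Definition 1.** *Let $f$ be continuous on an open set $U$, and put*
$$\Delta_hf(x)=\tfrac12\big(f(x+h)+f(x-h)\big)-f(x).$$
*Let $B:X\to[0,\infty)$ satisfy $B(th)=t^2B(h)$ and $B\le \mathrm{const}\,\|\cdot\|^2$. We write $f\preceq B$ on $U$ if $\Delta_hf(x)\le B(h)$ whenever $[x-h,x+h]\subset U$. We write $B\preceq f$ for the reverse inequality.*

These relations say that $t\mapsto f(x+th)-t^2B(h)$ is concave, respectively convex. They may therefore be checked locally. We use three further elementary facts.

- If $f\preceq B$ on $X$, then every finite continuous infimal convolution $\inf_y[f(\cdot-y)+g(y)]$ satisfies the same bound.
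- If $0\preceq f\preceq B$ on a convex open set, then $f'$ is Lipschitz there, and $f(x+h)\le f(x)+f'(x)h+B(h)$.
- If $w'$ is $L$-Lipschitz on $B(x,t)$, then
$$\|w'(x)\|\le \frac2t\sup_{B(x,t)}|w|+Lt.\tag{1}$$

**Definition 2.** *A function $f$ is $(C,\varepsilon)$-pinched at $x$ if, on a neighbourhood of $x$,*
$$G\preceq f\preceq G+Q+R+\varepsilon\|\cdot\|^2,$$
*where $G,Q,R$ are positive forms, $\|Q\|\le C$, and $R$ has finite rank. We call $G$ a floor of $f$ at $x$. If no point is named, the property is required at every point, with forms that may depend on the point.*

**Remark:** No bound is imposed on $G$ or $R$. The lower estimate has no error term, so that $f-G$ is locally convex.

Let $\zeta_1,\zeta_2,\dots$ be independent random variables with a common $C^\infty$ density, bounded by $2$ and supported in $[0,1]$. The *regularized maximum* of functions $b_j$, with widths $\eta_j>0$, is $E\sup_j(b_j+\eta_j\zeta_j)$; compare [5].

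For finitely many functions it equals $\Theta(b_1,\dots,b_m)$, where $\Theta$ is smooth and convex. The derivative $\partial_j\Theta$ is the probability that index $j$ gives the maximum. Hence the $\partial_j\Theta$ are non-negative and sum to one, $\partial_j\partial_k\Theta\le0$ for $j\ne k$, and $\partial_j^2\Theta\le2/\eta_j$. The rows of the Hessian sum to zero, so
$$D^2\Theta(v,v)=\sum_{j<k}(-\partial_j\partial_k\Theta)(v_j-v_k)^2\le\sum_{j<m}\frac2{\eta_j}\max_{k>j}(v_j-v_k)^2.\tag{2}$$
An infinite family reduces to a finite one near each point, provided that it is equi-Lipschitz, $\eta_j\to0$, and
$$\limsup_jb_j(x)<\sup_jb_j(x)<\infty\quad\text{for every }x.\tag{3}$$

**Lemma 1.** *Let $b_1,\dots,b_m$ be $(C,\varepsilon)$-pinched at $x_0$, with floors $G_j$. For every $\varepsilon'>\varepsilon$, their regularized maximum is $(C,\varepsilon')$-pinched at $x_0$, with a floor bounded above by a convex combination of the $G_j$.*

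*Proof.* Write $b=(b_j)$ and $g=\Theta(b)$, and let $p_j=\partial_j\Theta(b(x_0))$. Along any line in direction $h$, almost everywhere,
$$\partial_h^2g=\sum_j\partial_j\Theta\;\partial_h^2b_j+D^2\Theta(b'h,b'h).$$
Half the last term is a positive form depending norm-continuously on the point. Its value $R$ at $x_0$ has finite rank. For each $t\in(0,1)$ we thus have, near $x_0$,
$$(1-t)\sum_jp_jG_j\preceq g\preceq\sum_jp_j(G_j+Q_j+R_j)+R+(\varepsilon+t)\|\cdot\|^2.$$
Choose $t$ with $t(1+\|\sum p_jG_j\|)\le\varepsilon'-\varepsilon$. ∎

Let $\mathcal W$ be the class of functions $f$ with locally Lipschitz derivative such that $x\mapsto f'(x)e$ is $C^1$ for every $e\in X$. A smooth function of finitely many members of $\mathcal W$ belongs to $\mathcal W$. For $f\in\mathcal W$, the formula $H_f(x)(h)=\frac12\partial_h^2f(x)$ defines a bounded quadratic form. For each fixed $e$, the map $x\mapsto H_f(x)(e,\cdot)\in X^*$ is continuous.

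**Lemma 2.** *For every closed finite-codimensional subspace $Y$ there is a finite-dimensional subspace $E$ such that all bounded quadratic forms satisfy*
$$\|q\|\le9\|q|_Y\|+8\sup_{e\in E,\ \|e\|\le1}\|q(e,\cdot)\|.\tag{4}$$
*Consequently, if $f\in\mathcal W$ is $(C,\varepsilon)$-pinched at $x_0$, then*
$$\limsup_{x\to x_0}\|H_f(x)-H_f(x_0)\|\le9(C+\varepsilon).$$

*Proof.* Choose finitely many vectors of norm at most $2$ whose images in $X/Y$ have convex hull containing the unit ball. Let $E$ be their span. Every unit vector is then $h=e+y$, with $e\in E$, $y\in Y$, $\|e\|\le2$ and $\|y\|\le3$. The identity $q(h)=q(y)+q(e,h+y)$ gives (4). For the last assertion, take $Y=\ker R$ and $q=H_f(x)-H_f(x_0)$. ∎

Our second operation is the infinite convolution of [10]. Suppose that $X$ is separable, and fix unit vectors $e_i$ with dense span. The random vector $Z=\sum_i2^{-i}\zeta_ie_i$ takes values in a compact subset of the closed unit ball. Put $f_\sigma(x)=Ef(x+\sigma Z)$.

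**Lemma 3.** *Let $0<\sigma<\rho$, and let $f$ have Lipschitz derivative on $B(x_0,\rho)$.*

i) *On $B(x_0,\rho-\sigma)$, the function $f_\sigma$ belongs to $\mathcal W$. It inherits from $f$ convexity, the relations $\preceq$, and the property of being $(C,\varepsilon)$-pinched.*

ii) *Let $w_n\to0$ uniformly on $B(x_0,\rho)$, with equi-Lipschitz derivatives. For each $e\in X$ and $\rho'<\rho-\sigma$, we have $\|H_{(w_n)_\sigma}(x)(e,\cdot)\|\to0$ uniformly on $B(x_0,\rho')$.*

*Proof.* Let $e$ lie in the linear span of the $e_i$. Integration by parts in the $\zeta_i$ gives
$$f_\sigma'(x)e=\int f(x+z)\,d\nu_e(z),$$
where $\nu_e$ is a compactly supported finite signed measure on $\{\|z\|\le\sigma\}$, independent of $f$. This function is $C^1$, with derivative $\int f'(x+z)\,d\nu_e(z)$. Together with (1), this also proves (ii) for such $e$.

The Lipschitz constant of $f_\sigma'(\cdot)(e-e')$ is at most $\mathrm{Lip}(f')\|e-e'\|$. Both conclusions therefore extend to all $e\in X$.

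Convexity and the relations $\preceq$ pass to averages. For pinching at $x$, cover the compact support of $x+\sigma Z$ by finitely many balls on whose doubles fixed forms $G,Q,R$ are valid. Take a Borel partition subordinate to this cover, and average the forms with the probabilities of its cells. ∎

**Examples:** The usual norm of $L^p$ is $C^2$ for $2\le p<\infty$, whereas $\ell_p$ has no $C^2$ bump for $p<2$. The space $(\bigoplus_n\ell_4^n)_{\ell_2}$ satisfies the conclusion of [10] and yet has no $C^2$ bump [8, Ch. V]. Thus convolution alone cannot produce a continuous Hessian.

## 3 Construction of a $C^2$ Norm

Our main result is the following.

**Theorem 2.** *Let $X$ be a separable Banach space with a $C^2$ bump and no subspace isomorphic to $c_0$. For every equivalent norm $N$ and every $\eta>0$, there is a $C^2$ norm $\widetilde N$ with $N\le\widetilde N\le(1+\eta)N$. It may be chosen uniformly convex and uniformly smooth, with second derivative bounded on the unit sphere.*

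Through Section 3.4, $X$ satisfies these hypotheses. We work with an equivalent norm such that, for some $S\ge1$,
$$\|\cdot\|^2\preceq S\|\cdot\|^2,\tag{5}$$
and which is locally uniformly convex:
$$\tfrac12\|k\|^2+\tfrac12\|k_n\|^2-\|\tfrac12(k+k_n)\|^2\to0\quad\Longrightarrow\quad k_n\to k.\tag{6}$$

The norm of Theorem 1(i) satisfies (5). Kadec's renorming [9, Ch. 8] achieves (6) by adding to its square the series $\sum2^{-n}(\mathrm{dist}(x,E_n)^2+\xi_n(x)^2)$. Here the $E_n$ are increasing finite-dimensional subspaces with dense union, and the $\xi_n$ are unit functionals separating points. Each squared distance is an infimal convolution of $\|\cdot\|^2$, so (5) survives with a new constant.

We shall often use the concave function
$$\varphi(t)=100\big(\sqrt{1+t}-1\big),\qquad \varphi'\le50,\qquad\varphi(\tfrac14)\ge10.$$
For a positive form $Q$, the function $\varphi(Q)$ is Lipschitz, and $0\preceq\varphi(Q)\preceq50Q$. Likewise $\varphi(\|\cdot\|^2)$ is Lipschitz and strictly convex, and $\varphi(\|\cdot\|^2)\preceq50S\|\cdot\|^2$.

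### 3.1 A Convex Profile

We first turn the bump into a convex function whose curvature is carried locally, apart from a small remainder, by positive forms.

**Proposition 1.** *There are a constant $A\ge1$ and a strictly convex Lipschitz function $\beta_1:X\to[0,\infty)$ such that $\beta_1(0)=0$, $\beta_1(h)\ge10$ for $\|h\|\ge\frac12$, and $\beta_1$ is $(A/4,1/16)$-pinched with floor $0$.*

*Proof.* Let $b$ be the bump. Apply Theorem 1(iii) to $b^{-2}$, and translate the minimizer to $0$. After subtracting the minimum value, we have a function $\psi\ge0$ whose sublevel sets shrink to $0$.

Take a smooth $\chi$ with values in $[0,3]$, with $\chi(0)=0$ and $\chi=3$ on $[1,\infty]$. For small $\delta$, the function $P=\chi(\psi/\delta)$ is $C^2$ with bounded second derivative. It satisfies $P(0)=0$, and $P=3$ outside the open unit ball. By Theorem 1(ii), there are positive forms $Q_z\ge H_P(z)$ with $\|Q_z\|\le C_0$ for all $z$.

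Put $\alpha=2^{-15}/S$. Let $r(z)$ be the supremum of the $r\le1$ for which $H_P(B(z,r))$ has diameter at most $\alpha$. The function $r$ is positive and 1-Lipschitz.

*Convex models.* A *state* $s$ consists of a centre $z$ and anchors $a_1,a_2,\dots$ with $\|z-a_k\|<2^{-k}$. The anchors will force convergence, as in the principle of Borwein and Preiss [4]. Define
$$\begin{aligned}
\Pi_s(x)&=\alpha\sum_k2^{-k}\|x-a_k\|^2,\\
u_s(z+h)&=P(z)+P'(z)h+Q_z(h)+\alpha\|h\|^2+\Pi_s(z+h).
\end{aligned}$$
Then $0\preceq u_s\preceq Q_z+2S\alpha\|\cdot\|^2$. By Taylor's formula, $u_s\ge P+\Pi_s$ within distance $r(z)$ of $z$. For $\xi\in X^*$ put
$$v_s(\xi)=\xi(z)-u_s(z),\qquad u_s^*(\xi)=\sup_x[\xi(x)-u_s(x)],\qquad\gamma_s=\tfrac14\alpha r(z)^2.$$

Suppose that $u_s^*(\xi)>v_s(\xi)+\gamma_s$. Then the gain $\Gamma(h)=\xi(h)-u_s(z+h)+u_s(z)$ exceeds $\gamma_s$ for some $h$. We may arrange that $\|h\|\le r(z)$. Indeed, $\Gamma+\alpha\|\cdot\|^2$ is concave and vanishes at $0$. So if $\|h\|>r(z)$ and $t=r(z)/(2\|h\|)$, then
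$$\Gamma(th)+\gamma_s\ge t\big(\Gamma(h)+\alpha\|h\|^2\big)>2\gamma_s,$$
and we replace $h$ by $th$.

Form a new state $s'$ with centre $z'=z+h$. Reset to $z'$ each anchor with $\|z'-a_k\|\ge2^{-k}$, and keep the others. Since $P(z')+\Pi_s(z')\le u_s(z')$, we obtain
$$v_{s'}(\xi)>v_s(\xi)+\gamma_s+\alpha\sum_{k\text{ reset}}8^{-k}.\tag{7}$$
For this fixed $s'$, inequality (7) persists on a weak\* neighbourhood of $\xi$.

*A tree of states.* We build a countable tree. Each node carries a state $s$ and a non-empty weak\* compact convex set $K_s$. At the root, the centre and all anchors are $0$, and $K_s$ is the closed dual unit ball. Fix a metric $d\le1$ for the weak\* topology of that ball. At any node, the set
$$T_s=\{\xi\in K_s:u_s^*(\xi)\le v_s(\xi)+\gamma_s\}$$
is convex and weak\* compact.

Each point of $K_s\setminus T_s$ has arbitrarily small compact convex neighbourhoods in $K_s$ on which (7) holds for a single $s'$. If $T_s$ is empty, cover $K_s$ by finitely many of them. Otherwise, for each $m\ge0$, cover
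$$\{\xi\in K_s:2^{-m-1}\le d(\xi,T_s)\le2^{-m}\}$$
by finitely many such neighbourhoods of its points, each of diameter at most $2^{-m}$. The chosen neighbourhoods, with their states, are the children of $s$. A convergent sequence drawn from distinct children has its limit in $T_s$.

By (7), $v_s\ge0$ on $K_s$, so every centre satisfies $P(z)\le\|z\|$. If a parent's centre has norm below $1$, then its child's centre $z'$ has norm below $2$. Hence $P(z')<3$, and so $\|z'\|<1$. Thus all centres lie in the unit ball, and $0\le v_s\le1$ on $K_s$.

The tree has no infinite branch. Along such a branch the sets $K_s$ would have a common point $\xi$. By (7) at $\xi$, each anchor would be reset only finitely often, so the centres would form a Cauchy sequence. Since $r$ is continuous and positive, the $\gamma_s$ would then be bounded away from zero. This contradicts (7) and $v_s(\xi)\le1$. In particular, every $\xi$ in the dual unit ball belongs to some $T_s$.

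*The profile.* For $T_s\ne\emptyset$ put
$$f_s(x)=\max_{\xi\in T_s}[\xi(x)-u_s^*(\xi)].$$
By Fenchel duality, $f_s$ is the infimal convolution of $u_s$ with the support function of the convex set $T_s$. It is therefore 1-Lipschitz, and $0\preceq f_s\preceq Q_z+2S\alpha\|\cdot\|^2$. As $0\le u_s^*\le2$ on $T_s$,
$$\|x\|-2\le\sup_sf_s(x)\le\|x\|.$$

Fix $x$, and take distinct nodes $s_i$ for which $f_{s_i}(x)$ converges. We claim that its limit is at most $f_s(x)$ for some node $s$. We may assume that maximizers $\xi_i\in T_{s_i}$ converge weak\* to some $\xi$. Since there is no infinite branch, some node $s$ has infinitely many $s_i$ below it, but only finitely many below each child. Passing to a subsequence, the $s_i$ lie at or below distinct children of $s$. Hence $\xi\in T_s$, and (7) gives
$$\liminf_iu_{s_i}^*(\xi_i)\ge\liminf_iv_{s_i}(\xi_i)\ge v_s(\xi)+\gamma_s\ge u_s^*(\xi).$$
This proves the claim.

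Enumerate the functions $f_s$, and add $2^{-j}$ to the $j$-th. The resulting family is finite or satisfies (3). Its regularized maximum $\beta_0$, with widths $2^{-j}$, is convex and Lipschitz, and $\|x\|-2\le\beta_0(x)\le\|x\|+1$. By Lemma 1 it is $(C_0,3S\alpha)$-pinched with floor $0$. Finally, set
$$\beta_1(h)=\beta_0(16h)+\beta_0(-16h)-2\beta_0(0)+\alpha\varphi(\|h\|^2).$$
This function is strictly convex, vanishes at $0$, and is at least $\max(0,32\|h\|-6)$. It is $(512C_0,1586S\alpha)$-pinched with floor $0$, and $1586S\alpha<1/16$. Take $A=\max(1,2048C_0)$. ∎

### 3.2 Local Improvement

Say that a function has *defect at most $\varepsilon$* if it is $(A\varepsilon,\varepsilon)$-pinched. The constants $A_1,A_2,A_3$ below depend only on $A$ and $S$.

**Proposition 2.** *Let $f\in\mathcal W$ have defect at most $\varepsilon>0$ on an open set. Each point is the centre of a ball on which $f$ is a uniform limit of convex functions $\tilde f\in\mathcal W$ that have defect at most $\varepsilon/4$ and satisfy $\|H_{\tilde f}-H_f\|\le A_2\varepsilon$.*

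*Proof.* Fix $x_0$, and abbreviate $U_t=B(x_0,t\rho)$. Choose $\rho$ and a floor $G_0$ so that on $U_4$ the function $u=f-G_0$ satisfies
$$0\preceq u\preceq|\cdot|^2,\qquad\text{where}\quad|h|^2=Q(h)+R(h)+\varepsilon\|h\|^2,\quad\|Q\|\le A\varepsilon.$$
Here $|\cdot|$ is an equivalent norm. By Lemma 2, we may also assume that
$$\|H_f(x)-H_f(y)\|\le20(A+1)\varepsilon\qquad(x,y\in U_4).\tag{8}$$
Put $\theta=1/(3200A)$.

*Step 1: adapting the profile.* Let
$$\beta(h)=\varphi(Q(h))+\varphi(R(h))+\beta_1(\sqrt\varepsilon\,h).$$
This function is non-negative, Lipschitz and strictly convex, and $\beta(0)=0$. If $|h|\ge1$, one of the three terms of $|h|^2$ exceeds $1/4$, so $\beta(h)\ge10$.

Writing $t=Q(h)$, we compute
$$H_{\varphi(Q)}(h)(k)=\frac{50}{\sqrt{1+t}}\Big(Q(k)-\frac{Q(h,k)^2}{1+t}\Big).$$
This form lies between $50(1+t)^{-3/2}Q$ and $50Q$. As $h\to h_0$, it differs from its value at $h_0$ by at most $o(1)Q$. So with $G=(1-\theta)H_{\varphi(Q)}(h_0)$, we have
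$$G\preceq\varphi(Q)\preceq G+100\theta Q$$
near $h_0$. Since $100\theta\|Q\|\le\varepsilon/32$, the function $\beta$ is $(A\varepsilon/4,3\varepsilon/32)$-pinched, with floors at most $50Q$.

*Step 2: approximation by blocks.* As in [7, 12], each block is an affine function plus a term measuring the distance from a finite-dimensional set.

Fix $a_1\in U_4$ outside the closure of $U_3$. Let $\tau>0$ be smaller than its $|\cdot|$-distance from $U_3$. Extend $a_1$ to a dense sequence $(a_n)$ in $U_4$ with $|a_{n+1}-a_n|\le\tau$, and let $D_n=\mathrm{conv}\{a_1,\dots,a_n\}$. For $a$ in a finite $\tau$-net of $(D_n,|\cdot|)$, define
$$t_n(x)=\min_{y\in D_n}\tau^2\beta\Big(\frac{x-y}\tau\Big),\qquad b_{n,a}(x)=u(a)+u'(a)(x-a)+t_n(x).$$

These blocks are equi-Lipschitz, and $0\le t_n(x)\le\tau\,\mathrm{Lip}(\beta)\,\mathrm{dist}(x,D_n)$. Hence on $U_3$ all blocks are at most $u+O(\tau)$. There are finitely many blocks for each $n$, so their upper limit at $x$ is at most $u(x)$.

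For $x\in U_3$, the $|\cdot|$-distance from $x$ to $D_n$ starts above $\tau$ and tends to zero, falling by at most $\tau$ at each step. For some $n$ it lies in $[\tau,2\tau]$. Then $t_n(x)\ge10\tau^2$, and some net point satisfies $|x-a|\le3\tau$. For this block,
$$b_{n,a}(x)\ge u(x)-9\tau^2+10\tau^2>u(x).$$
Thus (3) holds. Enumerate the blocks, and let $g$ be their regularized maximum with widths $2^{-j}\tau$. It is convex and Lipschitz, and $u\le g\le u+O(\tau)$ on $U_3$.

We next check that $t_n$ inherits the pinching of $\beta$. The minimizer $y(x)$ is unique by strict convexity, and continuous by compactness. Fix $x_1$, and take pinching bounds for $\beta$ at $(x_1-y(x_1))/\tau$, with floor $G$. Using the competitor $y(x)$ at $x\pm h$ shows that $t_n$ obeys the same upper bound near $x_1$.

For the lower bound, let $G'(h)=\inf\{G(h-e):e\in\mathrm{span}\,D_n\}$. Both $G'$ and $G-G'$ are positive forms, and the latter has finite rank. As $G'(x)=G'(x-y)$ for $y\in D_n$, the function
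$$(x,y)\mapsto\tau^2\beta\big((x-y)/\tau\big)-G'(x)$$
is convex near $(x_1,y(x_1))$ in $X\times D_n$. Minimizing in $y$ gives $G'\preceq t_n$ near $x_1$.

By Lemma 1, $g$ is therefore $(A\varepsilon/4,\varepsilon/8)$-pinched, with floors at most $50Q$.

*Step 3: bounding the curvature.* The finite-rank terms in the pinching of $g$ have no common bound. We control them with a variant of the proximal average [2]. Put $m=(1-\theta)/\theta$, and for $x\in U_2$ let
$$\hat g(x)=\min_{\|k\|\le\theta\rho}\Phi(x,k),$$
$$\Phi(x,k)=(1-\theta)g(x+k)+\theta u(x-mk)+\frac{50}\theta Q(k)+\varepsilon\|k\|^2.$$
The function $\hat g$ is convex. Convexity of $u$ gives $\Phi(x,k)\ge u(x)+\varepsilon\|k\|^2$, while $\Phi(x,0)\le u(x)+O(\tau)$. So $\hat g\to u$ uniformly as $\tau\to0$.

A minimizer $k(x)$ exists by reflexivity, and for small $\tau$ it satisfies $\|k(x)\|<\theta\rho/2$. Comparing with midpoints and using (6) shows that every minimizing sequence converges to it. Since $\Phi$ is Lipschitz in $x$, uniformly in $k$, the map $x\mapsto k(x)$ is continuous.

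Use first the competitors $k(x)\mp h$ at $x\pm h$. The argument of $g$ does not move, and that of $u$ moves by $\pm h/\theta$. Hence
$$0\preceq\hat g\preceq\frac{|\cdot|^2+50Q}\theta+S\varepsilon\|\cdot\|^2\le\frac R\theta+A_1\varepsilon\|\cdot\|^2\quad\text{on }U_2,\tag{9}$$
where $A_1=(51A+1)/\theta+S$. This bound does not depend on $\tau$.

Now fix $x_1\in U_2$, and let $G\le50Q$, $Q'$ and $R'$ be pinching forms for $g$ at $x_1+k(x_1)$. Using instead the competitor $k(x)$ at both $x\pm h$ gives, near $x_1$,
$$\hat g\preceq(1-\theta)G+Q'+R'+\tfrac\varepsilon8\|\cdot\|^2+\theta|\cdot|^2.\tag{10}$$
The Cauchy–Schwarz inequality yields
$$(1-\theta)G(h+k)+\theta^{-1}G(k)\ge\Big(\frac1{1-\theta}+\theta\Big)^{-1}G(h)\ge(1-2\theta)G(h).$$
It follows that $\Phi(x,k)-(1-2\theta)G(x)$ is jointly convex near $(x_1,k(x_1))$. Minimizing in $k$ shows that $(1-2\theta)G\preceq\hat g$ near $x_1$. Finally,
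$$\theta\big(G+Q+\varepsilon\|\cdot\|^2\big)\le52\theta A\varepsilon\|\cdot\|^2\le\tfrac\varepsilon8\|\cdot\|^2.$$
Together with (10), this shows that $\hat g$ has defect at most $\varepsilon/4$.

*Step 4: convolution.* Put $w=\hat g-u$. For $\sigma<\rho/2$, define on $U_1$
$$\tilde f=(G_0+\hat g)_\sigma=f_\sigma+w_\sigma.$$
By Lemma 3(i), $\tilde f$ is convex, belongs to $\mathcal W$, and has defect at most $\varepsilon/4$. By (8), $\|H_{f_\sigma}-H_f\|\le20(A+1)\varepsilon$.

Both $u$ and $\hat g$ obey the outer bounds in (9). So $H_{w_\sigma}(x)$ has norm at most $A_1\varepsilon$ on $\ker R$, and $w'$ has a Lipschitz constant independent of $\tau$. Fix $\sigma$ and let $\tau\to0$. Lemma 3(ii) and (4) then give $\|H_{w_\sigma}\|\le10A_1\varepsilon$ on $U_1$ for small $\tau$.

Taking first $\sigma$ and then $\tau$ small proves the proposition, with $A_2=10A_1+20(A+1)$. ∎

### 3.3 Gluing the Local Approximations

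A partition of unity need not preserve convexity. We patch with regularized maxima instead, as in Richberg's method (see [5]) and in [1]. Rapidly decreasing weights keep the added curvature small.

**Proposition 3.** *Let $\Omega$ be bounded, open and convex, and let $f\in\mathcal W$ have defect at most $\varepsilon>0$ on $\Omega$. Then $f$ is a uniform limit on $\Omega$ of convex functions $F\in\mathcal W$ that have defect at most $\varepsilon/2$ and satisfy $\|H_F-H_f\|\le A_3\varepsilon$.*

*Proof.* By separability, cover $\Omega$ by a sequence of balls $B(x_j,\rho_j)$ such that Proposition 2 applies on $B(x_j,4\rho_j)\subset\Omega$.

Choose convex functions $\Lambda_j\ge0$ in $\mathcal W$ that vanish on $B(x_j,\rho_j)$ and are at least $2$ outside $B(x_j,2\rho_j)$. They are obtained by applying Lemma 3 to smooth convex non-decreasing functions of $\|x-x_j\|^2$. Let $L_j\ge1$ bound $\Lambda_j$, $\|\Lambda_j'\|$ and $\|H_{\Lambda_j}\|$ on $\Omega$.

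Given $0<\eta<\varepsilon/200$, choose $\delta_j>0$ with
$$\delta_jL_j^2\le2^{-j}\eta,\qquad\delta_{j+1}L_{j+1}\le\delta_j/100.$$
Then $\sum_{i>j}\delta_iL_i\le\delta_j/99$. By Proposition 2 and (1), choose local approximants $f_j$ such that, on $V_j=B(x_j,3\rho_j)$,
$$|f_j-f|\le\delta_j/10,\qquad\|f_j'-f'\|\le\delta_j.$$
Put
$$b_j=f_j+\delta_j+\sum_{i<j}\delta_i\Lambda_i\quad\text{on }V_j,$$
and $b_j=-\infty$ elsewhere. Let $F$ be the regularized maximum of the $b_j$, with widths $\eta_j=\delta_j/10$. Then $|F-f|\le3\eta$.

For $j<k$, the choices above give, on $V_j\cap V_k$,
$$\big|(b_k+\eta_k\zeta_k)-(b_j+\eta_j\zeta_j)-\delta_j(\Lambda_j-1)\big|<\delta_j/2,\tag{11}$$
$$\|b_k'-b_j'\|\le4\delta_jL_j.\tag{12}$$

Let $x_0\in B(x_n,\rho_n)$. On this ball, (11) shows that index $n$ beats every later index. It also beats each earlier index $j$ outside $B(x_j,2\rho_j)$. Near $x_0$, only the indices $j\le n$ with $x_0\in V_j$ can therefore give the maximum.

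Thus $F$ is locally a regularized maximum of finitely many convex members of $\mathcal W$, each of defect at most $\varepsilon/4+\eta$. So $F$ is convex and belongs to $\mathcal W$, and Lemma 1 shows that its defect is at most $\varepsilon/2$. Moreover,
$$H_F(h)=\sum_j\partial_j\Theta\;H_{b_j}(h)+\tfrac12D^2\Theta(b'h,b'h).$$
The first term is within $A_2\varepsilon+\eta$ of $H_f$. By (2) and (12), the second has norm at most $160\sum_j\delta_jL_j^2\le160\eta$. Take $A_3=A_2+1$. ∎

### 3.4 Passage to the Limit

Iteration gives an approximation theorem with a bound on the second derivative.

**Theorem 3.** *Let $X$ be separable, with a $C^2$ bump and no subspace isomorphic to $c_0$. There is a constant $C$ with the following property. If $f:X\to\mathbb R$ is continuous and $0\preceq f\preceq K\|\cdot\|^2$, then on each bounded open convex set $\Omega$, $f$ is a uniform limit of convex $C^2$ functions $F$ with $\|H_F\|\le CK$.*

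*Proof.* We may assume that $K>0$ and that the norm satisfies (5) and (6). Given $\eta>0$, take $F_0=f_\sigma$ within $\eta$ of $f$ on $\Omega$. It belongs to $\mathcal W$ and has defect at most $K$, and $\|H_{F_0}\|\le K$.

Proposition 3 gives convex functions $F_n\in\mathcal W$, of defect at most $2^{-n}K$, such that on $\Omega$
$$|F_{n+1}-F_n|\le2^{-n}\eta,\qquad\|H_{F_{n+1}}-H_{F_n}\|\le2^{-n}A_3K.$$
The $F_n$ converge uniformly to a convex function $F$ with $|F-f|\le3\eta$. By (1), their derivatives converge locally uniformly. The forms $H_{F_n}$ converge uniformly in norm to a limit $H$, with $\|H\|\le(1+2A_3)K$.

By Lemma 2, for every $x_0$ and every $n$,
$$\limsup_{x\to x_0}\|H(x)-H(x_0)\|\le\big(9(A+1)+4A_3\big)2^{-n}K.$$
So $H$ is norm-continuous. Passing to the limit in
$$\big(F_n'(x+h)-F_n'(x)\big)e=2\int_0^1H_{F_n}(x+th)(e,h)\,dt$$
shows that $F$ is $C^2$, with $H_F=H$. ∎

*Proof of Theorem 2.* Let $\Omega=\{N<2\}$. Let $f\ge0$ be convex, even, and Lipschitz on bounded sets. Its envelopes $\inf_y[f(y)+L\|\cdot-y\|^2]$ satisfy the hypothesis of Theorem 3, and converge to $f$ uniformly on $\Omega$ as $L\to\infty$. After symmetrization, $f$ is thus a uniform limit on $\Omega$ of even convex $C^2$ functions with bounded first and second derivatives.

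Apply this to the square of an equivalent uniformly convex norm, obtaining approximants $g_n$ with errors at most $1/n$. Choose $c_n>0$ so small that $g=\sum c_ng_n$ converges uniformly together with its first two derivatives. Then $g$ is uniformly convex on $\Omega$. Indeed, for each $t>0$, a single $g_n$ with $n$ large has a midpoint gap bounded below on all pairs at distance at least $t$.

Now approximate $N$ in the same way, and add a small positive multiple of $g$. For any $0<\delta<1/2$, this gives an even, uniformly convex $C^2$ function $F$ with $|F-N|\le\delta$ on $\Omega$ and with bounded first and second derivatives.

The set $\{F\le1\}$ lies between the $N$-balls of radii $1-\delta$ and $1+\delta$. On its boundary,
$$F'(x)x\ge F(x)-F(0)\ge1-\delta.$$
By the implicit function theorem, its gauge is a $C^2$ norm with second derivative bounded on the sphere. In particular, the gauge is uniformly smooth. It is uniformly convex because $F$ is uniformly convex and Lipschitz. Taking $\delta$ small and rescaling gives $\widetilde N$. ∎

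### 3.5 Osculating Kernels for Large-Margin Classification

For a smooth norm, the s.i.p. is $\langle w,x\rangle=\frac12D(\|\cdot\|^2)(w)x$. A uniformly convex space contains no copy of $c_0$, and a $C^2$ norm yields a $C^2$ bump by composition with a cutoff. Theorem 2 therefore gives the following.

**Corollary 1.** *For a separable uniformly convex Banach space $X$, these conditions are equivalent:*

i) *$X$ has a $C^2$ bump.*

ii) *For some equivalent smooth norm, the map $w\mapsto\langle w,\cdot\rangle$ is $C^1$ from $X\setminus\{0\}$ to $X^*$.*

iii) *For every $\eta>0$, there is a uniformly convex and uniformly smooth norm as in (ii) which changes every margin by a factor of at most $1+\eta$.*

Now let $\|\cdot\|$ denote a norm supplied by Theorem 2. For $w\ne0$, put $k_w=\frac12D^2(\|\cdot\|^2)(w)$. These are positive semidefinite kernels, uniformly bounded and norm-continuous in $w$. Euler's identity and Taylor's formula give
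$$\langle w,x\rangle=k_w(w,x),\qquad\|v\|^2=k_w(v,v)+o(\|v-w\|^2).\tag{13}$$
Take a linearly separable sample $(x_i,y_i)$ containing both labels. The dual program of [6] is:

**Lagrange-Dual Optimization in the New Norm**
$$\max_{\lambda}\ \sum_i\lambda_i-\frac12\Big\|\sum_i\lambda_iy_ix_i\Big\|^2\qquad\text{s.t.}\quad\lambda_i\ge0,\quad\sum_i\lambda_iy_i=0.\tag{14}$$

**Corollary 2.** *Let $\lambda$ solve (14), and put $w=\sum_i\lambda_iy_ix_i$. Then $w\ne0$, and $\lambda$ also solves the quadratic SVM dual for the kernel $k_w$. The two objectives agree to second order at $\lambda$, and the maximum-margin classifier is*
$$x\mapsto\operatorname{sgn}\Big(\sum_i\lambda_iy_ik_w(x_i,x)+b\Big).$$

*Proof.* Since both labels occur, $\lambda=0$ is not optimal. If $w$ were zero, doubling $\lambda$ would increase the objective.

By (13), the two objectives agree to second order at $\lambda$. They are concave on the same feasible set, so the first-order optimality condition for one is that for the other. Finally, substitute (13) into the classifier $\operatorname{sgn}(\langle w,x\rangle+b)$ of [6]. ∎

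### 3.6 Spaces Generated by Moment Functions

Let $p$ be even, and let $M$ be a symmetric real function of $p$ variables on a set. Extend $M$ multilinearly to finite formal combinations of points, and put $P(x)=M(x,\dots,x)$. Suppose that, on these combinations,
$$P\ge0,\qquad|M(x_1,\dots,x_p)|\le C\prod_iP(x_i)^{1/p}.\tag{15}$$
The moment functions of [6] satisfy (15) with $C=1$. We assume neither an $L^p$ feature map nor convexity of $P$.

Define a seminorm by $\|x\|=\inf\sum_jP(x_j)^{1/p}$, the infimum being over finite decompositions $x=\sum_jx_j$. Multilinear expansion and (15) show that $M$ is bounded for this seminorm, and that
$$\|x\|^p\le P(x)\le C\|x\|^p.\tag{16}$$
Let $X_M$ be the completion modulo null vectors.

**Corollary 3.** *If (15) holds and $X_M$ is separable, then $P^{1/p}$ is equivalent to a uniformly convex, uniformly smooth $C^2$ norm on $X_M$.*

*Proof.* The polynomial $P$ extends continuously to $X_M$, where (16) still holds. A cutoff of $P$ is therefore a smooth bump. Continuous scalar polynomials on $c_0$ are weakly sequentially continuous [11], so (16) also excludes a copy of $c_0$. Apply Theorem 2. ∎

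## 4 Discussion

In separable spaces without $c_0$, any $C^2$ bump leads to a $C^2$ norm, and that norm may be as close as desired to the original one. For classification, the s.i.p. of the new norm is represented by a continuous field of positive kernels. For separable spaces generated by moment functions, positivity and a Hölder bound already guarantee this structure.

The proof uses the absence of $c_0$ through Theorem 1, and it uses separability in the tree, the blocks, the convolution and the gluing. It is specific to second order, and gives no uniform modulus of continuity for the Hessian. It is also an existence proof: the kernel $k_w$ depends on the solution, and we give no formula for it in terms of $M$.

Can these kernels be computed efficiently for natural families of moment functions? Does a bump with only a pointwise second-order expansion suffice? Can separability be removed when $X$ is uniformly convex?
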